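\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\SOA}{SOA}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\conf}{conf}
\newcommand{\MF}{\mathcal F}
\newcommand{\MX}{\mathcal X}
\newcommand{\MT}{\mathcal T}
\newcommand{\ep}{\varepsilon}
\newcommand{\tw}{\widetilde w}
\newcommand{\TreeLearn}{\texttt{TreeLearn}\xspace}
\newcommand{\Filter}{\texttt{Filter}\xspace}
\newcommand{\Split}{\texttt{Split}\xspace}

\title{Near-Optimal Learning in Nonparametric General-Sum Games\\ and a Sharp Growth Condition}
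\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the regret of independent learners can be in a general-sum game with real-valued payoffs and arbitrary action sets, given only a bound on the \emph{sequential fat-shattering dimension} $\sfat_\eta$ of each player's class of payoff functions. Daskalakis and Golowich showed that self-play beats the adversarial rate $\sqrt T$ when payoffs are binary. We determine the rate for real-valued payoffs. For any fixed number of players and finite-precision feedback, the minimax regret over $T$ rounds is $\sup_\eta \eta\cdot\min\{\sfat_\eta,T\}$, up to polylogarithmic terms. In particular, regret is polylogarithmic under the growth condition $\eta\cdot\sfat_\eta=O(1)$, and it is $\tilde\Theta(T^{1-1/\gamma})$ when $\sfat_\eta\asymp\eta^{-\gamma}$ with $\gamma>1$. The upper bound also holds with exact feedback. Our algorithm adapts the irreducible classes and reducing trees of private nonparametric regression to obtain mixed strategies that are predictable in total variation at all scales at once.
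\end{abstract}

\section{Introduction}
When every player of a repeated game has low regret, the average play is close to a coarse correlated equilibrium. A learner facing an adversary typically suffers regret of order $\sqrt T$ in $T$ rounds, but learners facing one another can do much better. For finite general-sum games, regret in self-play was reduced to $O(T^{1/4})$ \cite{SALS15}, then to a power of $\log T$ \cite{DFG21}, and recently to a constant \cite{LFO26,ALM26,SP26}. These bounds depend on the number of actions. They give nothing when a player chooses from a rich class of models or allocations.

For such \emph{nonparametric} games, the natural complexity measure is the one that governs online learning, namely the sequential fat-shattering dimension \cite{RST15}. Daskalakis and Golowich \cite{DG22} initiated the study of fast rates in this setting. They proved regret $\tilde O(d^{3/4}T^{1/4})$ in general-sum games with $\{0,1\}$-valued payoffs and Littlestone dimension $d$. Their theorem does not cover real-valued payoffs, where the dimension usually diverges as the scale tends to zero. This leaves two questions. At what growth rates does self-play still beat the adversarial bound? And at what growth rates is regret nearly constant, as in finite games?

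\subsection{Results}
We answer both questions. Let $\MF_i$ be the class of functions $u_i(a,\cdot)$ given by the actions $a$ of player $i$. Each player knows its own payoff function, and after each round sees what each of its actions would have earned (Section~\ref{sec:games}). For a non-increasing function $D:(0,1]\to\mathbb Z_{\ge0}$, define
\[
\Gamma_T(D):=\sup_{0<\eta\le1}\ \eta\cdot\min\{D(\eta),T\},
\]
and write $\Gamma_T(\MF)$ when $D(\eta)=\sfat_\eta(\MF)$.

\begin{theorem}[Upper bound; informal version of Theorem~\ref{thm:main}]\label{thm:upper}
There is a deterministic uncoupled algorithm with the following property. If it is used by all players of an $m$-player general-sum game whose classes $\MF_i$ are online learnable, then each player $i$ has regret
\[
O\big(m\log^5(mT)\cdot(1+\Gamma_T(\MF_i))\big).
\]
This holds with exact feedback, and also when the feedback has error up to $T^{-2}$.
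\end{theorem}

A player's bound involves only its own class, however complex the classes of the other players are.

\begin{theorem}[Lower bound; informal version of Theorem~\ref{thm:lower}]\label{thm:lower-informal}
Fix $D$, $T$ and any positive feedback precision. For any uncoupled dynamics, randomized or not, there is a two-player game with $\sfat_\eta(\MF_i)\le D(\eta)$ for all $i,\eta$ in which some player has expected regret at least $\Gamma_T(D)/50-1$.
\end{theorem}

The two theorems locate the boundary of the nearly constant regime.

\begin{corollary}\label{cor:growth}
Fix $m\ge2$ and feedback precision $T^{-2}$. Regret $\log^{O(1)}T$ is attainable in all $m$-player games with $\sfat_\eta(\MF_i)\le D(\eta)$ if and only if $\eta\cdot D(\eta)\le\log^{O(1)}(1/\eta)$ as $\eta\downarrow0$.
\end{corollary}

For polynomial growth the worst-case rates are as follows, up to logarithmic factors.
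\begin{center}
\begin{tabular}{lccc}
\hline
$\sfat_\eta\asymp\eta^{-\gamma}$ & $0<\gamma\le1$ & $1<\gamma<2$ & $\gamma\ge2$\\ \hline
Against an adversary \cite{RST15,BDR21} & $\sqrt T$ & $\sqrt T$ & $T^{1-1/\gamma}$\\
In self-play (this paper) & $1$ & $T^{1-1/\gamma}$ & $T^{1-1/\gamma}$\\ \hline
\end{tabular}
\end{center}
So self-play improves the exponent exactly when $\gamma<2$. No compactness is assumed. For example, if $\MX$ is infinite and $\gamma\ge1$, the class $\{h:\MX\to[0,1]:\sum_xh(x)^\gamma\le1\}$ has $\sfat_\eta=\lfloor\eta^{-\gamma}\rfloor$, but has no finite sup-norm cover at any scale below $1/2$.

\paragraph{Techniques: from weak to strong stability}
Fast rates require each player's strategy to be predictable by the others. Regularizing a nonparametric learner keeps its \emph{payoff function} stable in sup-norm. That is too little in a general-sum game, because two actions with almost the same payoffs for one player may have very different payoffs for another. We need stability of the \emph{distribution over actions}, in total variation.

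Golowich \cite{Gol21} met the same gap, between approximate and exact agreement, in private regression, and called the two notions \emph{weak} and \emph{strong} stability. The central mechanism of that paper is as follows. A class is represented by its SOA hypothesis. Wherever the representative is far from a target, one restricts the class at that point, which lowers its dimension. A \emph{reducing tree} then splits the restricted class into boundedly many \emph{irreducible} classes, which have usable representatives. The outcome is a short, exact list of hypotheses.

We run this mechanism online, at every dyadic scale, on a tree of classes. Each node is represented by a fixed mixed strategy. Nodes at scale $\eta$ compete by multiplicative weights with learning rate proportional to $1/\eta$, so that scale contributes about $\eta\cdot\sfat_\eta$ to the regret. Such large learning rates are stable only if, at each point, almost all children of a node agree with it to within $O(\eta)$. We enforce this by filtering. When too many children conflict with their parent at some point, we cap their weights and attach reducing trees at that point. A comparator loses only a bounded amount each time, because one of its dimensions drops. New nodes enter with negligible weight, and caps take effect gradually. Hence over short windows the joint play follows an analytic recursion, and polynomial extrapolation predicts it with error $O(1/T)$.

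\subsection{Related work}
\paragraph{Nonparametric online learning} The closest work is \cite{DG22}. Besides the result on binary games, it shows that the optimal cumulative loss of \emph{realizable} online regression is $\inf_\alpha\{\alpha T+\int_\alpha^1\sfat_\eta\,d\eta\}$, up to logarithmic factors. This agrees with $\Gamma_T$ up to such factors, so our results say that self-play has the realizable rate. Irreducibility was introduced for binary classes in \cite{GGKM21} and extended to real-valued classes in \cite{Gol21}. We use a variant with a tolerance and prove what we need about it. The combination of a minimax theorem with $\epsilon$-nets to obtain proper predictors comes from \cite{HLM21}; see also \cite{DG22,CM26}. Trees of multiplicative-weights learners are a standard form of chaining \cite{CL99,CGGG17}.

\paragraph{Learning in finite games} High-order smoothness of self-play was identified in \cite{DFG21}, and high-order predictors underlie the constant bounds of \cite{LFO26,ALM26}. Approximation in time is also used in \cite{Ha26,DEEK26}, and the benefit of knowing the next payoff vector is studied in \cite{PSS22}. Our forecasting argument follows these ideas. The new difficulty is to apply them with learning rates as large as $\tilde\Theta(T)$, on an action set that keeps growing. Lower bounds for uncoupled dynamics through communication complexity appear in \cite{HM10}. Ours uses pointer chasing \cite{NW93,MYZ24}.

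\subsection{Overview of the paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:irred} develops irreducibility and reducing trees. Section~\ref{sec:alg} presents the algorithm and bounds its regret against its own forecasts, and Section~\ref{sec:stable} shows that these forecasts are accurate in self-play. Section~\ref{sec:together} combines the two. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} lists open questions. All deferred proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
All measures have finite support, and $\Delta(S)$ is the set of probability measures on $S$. For a function $h$ and a signed or complex measure $\mu$, write $h(\mu):=\sum_x\mu(x)h(x)$ and $\|\mu\|_1:=\sum_x|\mu(x)|$, and let $|\mu|$ be the measure $x\mapsto|\mu(x)|$. All implied constants are absolute unless stated otherwise.

\subsection{Repeated games and uncoupled dynamics}\label{sec:games}
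There are $m\ge2$ players, with nonempty action sets $A_i$ and payoffs $u_i:A_1\times\cdots\times A_m\to[0,1]$. Put $\MX_i:=\prod_{j\ne i}A_j$ and $\MF_i:=\{u_i(a,\cdot):a\in A_i\}$. In each round $t\le T$, where $T\ge2$, every player chooses $p_i^t\in\Delta(A_i)$. Let $\sigma^t:=\bigotimes_ip_i^t$, and let $q_i^t$ be its marginal on $\MX_i$. Player $i$ then observes a function on $A_i$ that is uniformly within $\xi$ of $a\mapsto u_i(a,q_i^t)$. We call this \emph{feedback of precision $\xi$}; the model of \cite{DG22} is the case $\xi=0$. The regret is
\[
\Reg_i:=\sup_{a\in A_i}\sum_{t=1}^T\big(u_i(a,q_i^t)-u_i(p_i^t,q_i^t)\big).
\]
The dynamics are \emph{uncoupled} if $p_i^t$ depends only on the action sets, $T$, $\xi$, $u_i$, the past observations of player $i$, and possibly random coins, which may be shared.

When discussing one player we drop the index $i$. We choose one action for each function in $\MF$, and so regard $g\in\Delta(\MF)$ both as a mixed strategy and as the function $g(x):=\mathbb E_{h\sim g}h(x)$.

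\subsection{Sequential fat-shattering dimension}
Consider a complete binary tree whose internal nodes are labeled by pairs $(x,s)\in\MX\times\mathbb R$. A class $V\subset[0,1]^\MX$ \emph{$\eta$-shatters} it if, for every branch, some $h\in V$ has $h(x)\ge s+\eta/2$ at each right turn and $h(x)\le s-\eta/2$ at each left turn. The largest depth of such a tree is $\sfat_\eta(V)$, with $\sfat_\eta(\emptyset):=-1$. We assume that each $\MF_i$ is \emph{online learnable}, that is, $\sfat_\eta(\MF_i)<\infty$ for all $\eta>0$.

\subsection{Polynomial extrapolation}
Set $L:=\lceil\log_2T\rceil$ and $H:=4L^2$.
\begin{lemma}\label{lem:extrap}
There are reals $\beta_1,\dots,\beta_H$ with $\sum_s|\beta_s|\le2$ such that $Q(t)=\sum_{s=1}^H\beta_sQ(t-s)$ for all $t$ and all polynomials $Q$ of degree at most $L$. In particular, $\sum_s\beta_s=1$.
\end{lemma}
\begin{proof}
Let $B:=\max_{[0,H]}|Q|$. By Markov's inequality for polynomials, $|Q'|\le2L^2B/H=B/2$ on $[0,H]$. Every point of $[0,H]$ is within distance $1$ of $\{1,\dots,H\}$, so $|Q(0)|\le B\le2\max_{1\le s\le H}|Q(s)|$. The Hahn--Banach theorem gives $\beta$ with $\|\beta\|_1\le2$ and $Q(0)=\sum_s\beta_sQ(s)$ for all such $Q$. Apply this to $s\mapsto Q(t-s)$.
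\end{proof}

\section{Irreducibility and reducing trees}\label{sec:irred}
In this section we fix a scale $\eta\in(0,1]$ and an integer $\ell\ge100((\sfat_\eta(\MF)+1)/\eta)^2$. The letters $U,V$ denote nonempty subclasses of $\MF$.

\begin{definition}[SOA hypothesis, deviation]
For $x\in\MX$, let
\[
\SOA_V(x):=\sup\big\{y\in[0,1]:\sfat_\eta(\{h\in V:h(x)\ge y\})=\sfat_\eta(V)\big\}.
\]
Let $V^{x,\pm}:=\{h\in V:\pm(h(x)-\SOA_V(x))>2\eta\}$. A function $h\in V^{x,+}\cup V^{x,-}$ \emph{deviates} from $V$ at $x$.
\end{definition}

\begin{lemma}\label{lem:drop}
For every $x$, both $V^{x,+}$ and $V^{x,-}$ have $\sfat_\eta$ strictly smaller than $\sfat_\eta(V)$.
\end{lemma}

The next lemma checks closeness on average using few points.

\begin{lemma}[Test sets]\label{lem:test}
For every $V$ and $\nu\in\Delta(\MX)$ there is $S\subset\MX$ with $|S|\le\ell$ such that every $h\in V$ that deviates from $V$ at no point of $S$ satisfies $\mathbb E_{x\sim\nu}|h(x)-\SOA_V(x)|\le7\eta$.
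\end{lemma}
We call $S$ a \emph{test set} for $(V,\nu)$.

\begin{definition}[Irreducibility]
A \emph{reducing set} for $V$ is a set of at most $\ell$ points such that every $h\in V$ deviates from $V$ at one of them. The class $V$ is \emph{irreducible} if it has no reducing set.
\end{definition}

An SOA hypothesis need not be an available strategy. For an irreducible class it nearly is.

\begin{lemma}\label{lem:play}
If $V$ is irreducible, there is $g_V\in\Delta(V)$ with $\|g_V-\SOA_V\|_\infty\le8\eta$.
\end{lemma}
We fix one such $g_V$ for each irreducible class and scale.

\begin{definition}[Reducing tree]
Let $S_0\subset\MX$ be finite, and let $\mu$ be a signed measure with $0<\|\mu\|_1\le2$. The \emph{reducing tree} for $(V,S_0,\mu)$ has root $V$ and is built recursively. At a node $U$, let $S(U)$ be the union of a test set for $(U,|\mu|/\|\mu\|_1)$, a reducing set for $U$ if one exists, and $S_0$ if $U$ is the root. The children of $U$ are the nonempty classes $U^{x,\pm}$ with $x\in S(U)$.
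\end{definition}

By Lemma~\ref{lem:drop} this tree is finite. Each node has at most $2(2\ell+|S_0|)$ children.

\begin{lemma}\label{lem:reduce}
For each $h\in V$, the reducing tree has an irreducible node $U\ni h$, at some depth $b\ge0$, with
\[
\sfat_\eta(U)\le\sfat_\eta(V)-b\qquad\text{and}\qquad|h(\mu)-g_U(\mu)|\le30\eta,
\]
such that $b\ge1$ if $h$ deviates from $V$ at some point of $S_0$.
\end{lemma}

\section{The \TreeLearn algorithm: low regret against forecasts}\label{sec:alg}
All players use the parameters
\[
\xi:=T^{-2},\qquad\rho:=\frac1{50mL},\qquad c:=\frac{\rho}{100(H+1)},\qquad\zeta:=\frac1{mLHT},\qquad\theta:=\frac\zeta{T^3}.
\]
Let $\eta_j:=2^{-j}$. Each player chooses its own integer depth $K$ with $1\le K\le\log_2T$, writes $d_j:=\sfat_{\eta_j}(\MF)$, and sets
\[
\ell:=\Big\lceil100\Big(\frac{d_K+1}{\eta_K}\Big)^2\Big\rceil,\qquad\kappa:=\frac{\theta}{4(2\ell+1/\theta+1)},\qquad\Lambda:=\log\frac2{\kappa\theta}.
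\]

\subsection{Strategy trees}
The state of a player is a \emph{strategy tree} $\MT$. This is a finite rooted tree with levels $0,\dots,K$, in which each node $v$ carries a mixed strategy $g_v$. Some leaves are designated \emph{anchors}, and all other leaves are at level $K$. Each node $v$ other than the root and the anchors carries a class $V_v\subset\MF$. At level $j$, the notions of Section~\ref{sec:irred} are applied to this class with $\eta=\eta_j$. If $V_v$ is irreducible then $g_v=g_{V_v}$.

Each non-root node $v$ has a parent $\pa(v)$, a weight $w(v)>0$ and a \emph{cap} $M(v)\in(0,\infty]$. It is \emph{uncapped} if $M(v)=\infty$. Define
\[
\tw(v):=\Big(\frac1{w(v)}+\frac1{M(v)}\Big)^{-1},\qquad Z(v):=\sum_{v':\,\pa(v')=v}\tw(v'),\qquad\pi(v):=\frac{\tw(v)}{Z(\pa(v))}.
\]
We call $\tw$ the \emph{effective weight}. Walk from the root to a leaf with transition probabilities $\pi$, and draw an action from the strategy at that leaf. Let $P(\MT)$ be the law of this action, and let $\vis(v)$ be the probability that the walk visits $v$. Sums over $v$ range over non-root nodes.

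\begin{definition}[Update]
Let $z$ assign a number to each non-root node. The tree $\MT\oplus z$ is obtained from the leaves upward. Put $G(v):=0$ at a leaf. At an internal node, once its children have been updated, put $G(v):=\log(Z_{\rm new}(v)/Z_{\rm old}(v))$. Then, if $v$ is not the root, multiply $w(v)$ by $e^{y(v)}$, where $y(v):=z(v)+G(v)/2$.
\end{definition}

Induction on the levels gives $(\MT\oplus z)\oplus z'=\MT\oplus(z+z')$ for real $z,z'$. If $z\ge0$, it also gives $0\le y(v)\le2\|z\|_\infty$ for all $v$.

\begin{definition}[Conflict]
A node $v$ at level $j\ge1$ \emph{conflicts} at $x$ if $|g_v(x)-g_{\pa(v)}(x)|>15\eta_{j-1}$. The set of such $x$ is $\conf(v)$. Nodes at level $1$ never conflict.
\end{definition}

\subsection{The algorithm}
Algorithm~\ref{alg:main} forecasts the opponents' play, restructures its tree, and then updates the weights as if the forecast were correct. The first step is always possible, since the true $q^s$ is a valid choice of $\bar q^s$.

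\begin{algorithm}[ht]
\caption{\TreeLearn}\label{alg:main}
\textbf{Initial tree.} Take a path $v_0,\dots,v_K$, where $v_1,\dots,v_K$ have class $\MF$ and weight $\theta$. Strategies that are not already prescribed are arbitrary. For $j<K$, give $v_j$ an anchor child with weight $1$ and strategy $g_{v_j}$. All nodes are uncapped.

\smallskip
\textbf{In round $t=1,\dots,T$:}
\begin{enumerate}[leftmargin=18pt,itemsep=3pt]
\item \textbf{Forecast.} For $1\le s<t$, let $\bar q^s\in\Delta(\MX)$ be a distribution whose payoff vector is uniformly within $\xi$ of the feedback of round $s$. For $s\le0$, let $\bar q^s$ be arbitrary. Put $\mu^t:=\sum_{s=1}^H\beta_s\bar q^{t-s}$.
\item \Filter. Set $S_0(v):=\emptyset$ for all $v$. For each internal node $v$, let $Z_0$ be the current value of $Z(v)$. While there is an $x$ such that the uncapped children of $v$ that conflict at $x$ have total weight more than $\theta Z_0$: set $M(v'):=w(v')/\zeta$ for each such child $v'$, and add $x$ to $S_0(v')$ and to $S_0(v)$.
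\item \Split. For $j=K,\dots,1$, consider each level-$j$ node $v$ that has a class and existed at the start of the round. Build the reducing tree for $(V_v,S_0(v),\mu^t)$. For each irreducible node $U$ of that tree at depth $b\ge1$:
\begin{enumerate}
\item Give $v$ an uncapped sibling $v^\star$ with class $U$, strategy $g_U$ and weight $\kappa^b\tw(v)$.
\item If $j<K$, give $v^\star$ an uncapped anchor child with weight $1$ and strategy $g_U$. Also give it an uncapped copy of each current child $v'$ of $v$, with weight $\theta\pi(v')$. Everything below $v'$ is copied exactly.
\end{enumerate}
\item \textbf{Update and play.} For $v$ at level $j\ge1$, let $r^t(v)$ be the point of $[0,1]$ nearest to
\[
\frac12+\frac{g_v(\mu^t)-g_{\pa(v)}(\mu^t)}{100\eta_{j-1}}.
\]
Replace $\MT$ by $\MT\oplus cr^t$, and play $p^t:=P(\MT)$.
\end{enumerate}
\end{algorithm}

The groups capped by \Filter at a given node are disjoint, so $|S_0(v)|\le1/\theta+1$. By the choice of $\kappa$, the new siblings of $v$ then have total weight at most $\sum_{b\ge1}(\theta/2)^b\tw(v)\le\theta\tw(v)$. Thus the two restructuring steps have the following effect on an existing internal node:
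\begin{equation}\label{eq:small}
\parbox{0.85\linewidth}{\Filter divides the effective weight of each newly capped child by $1+\zeta$, and \Split adds children of total weight at most $\theta Z$.}
\end{equation}

The next two lemmas hold whatever the opponents do. The first says that conflicts are rare at every point.

\begin{lemma}[Few conflicts]\label{lem:conflict}
At the end of every round, $\sum_{v:\,x\in\conf(v)}\vis(v)\le12L/T^2$ for all $x\in\MX$.
\end{lemma}

\begin{lemma}[Regret against forecasts]\label{lem:regret}
For every $h\in\MF$,
\[
\sum_{t=1}^T\big(h(\mu^t)-p^t(\mu^t)\big)\le30\eta_KT+O\Big(\frac\Lambda c\Big(1+\sum_{j=1}^K\eta_jd_j\Big)\Big).
\]
\end{lemma}

The proof of Lemma~\ref{lem:regret} follows a path of uncapped nodes whose classes contain $h$. Suppose a node on this path is capped because of a conflict at $x$. Then $h$ deviates at $x$ from that node's class or from its parent's class, so \Split supplies a replacement of smaller dimension. A drop in dimension at level $j$ costs $O(\eta_j\Lambda/c)$.

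\section{Strong stability: the forecasts are accurate}\label{sec:stable}
We now show that the joint play is predictable in total variation. The first ingredient is that a strategy tree responds smoothly to updates and hardly notices restructuring.

\begin{lemma}\label{lem:smooth}
Let $\MT$ be a strategy tree with $K\le L$.
\begin{enumerate}[label=(\alph*)]
\item The map $z\mapsto P(\MT\oplus z)$ extends holomorphically to complex $z$ with $\|z\|_\infty<1/50$. The update multiplies each $\vis(v)$ by a factor $e^\omega$ with $|\omega|\le7L\|z\|_\infty$.
\item For $z,z'$ with entries in $[0,\rho]$,
\[
\|P(\MT\oplus z)-P(\MT\oplus z')\|_1\le5\sum_v\vis(v)\,|z(v)-z'(v)|,
\]
where $\vis$ refers to $\MT$.
\item Let $\MT'$ result from $\MT$ by \Filter and \Split, and let $z$ assign a number in $[0,\rho]$ to each non-root node of $\MT'$. Then $\|P(\MT'\oplus z)-P(\MT\oplus z)\|_1=O(L\zeta)$, where $z$ is restricted to $\MT$ in the second term.
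\end{enumerate}
\end{lemma}

For $t>H$, define $\hat\sigma^t:=\sum_{s=1}^H\beta_s\sigma^{t-s}$ and $\ep_t:=\|\hat\sigma^t-\sigma^t\|_1$. Always $\ep_t\le3$.

\begin{lemma}[``Strong stability'']\label{lem:stable}
If all players run \TreeLearn with feedback of precision $\xi$, then $\sum_{H<t\le T}\ep_t=O(H)$.
\end{lemma}

The reward $r^t(v)$ divides a difference of payoffs by $\eta_{j-1}$, which may be of order $1/T$. This could amplify forecast errors by a factor of order $T$. Lemma~\ref{lem:conflict} prevents that: on average over the walk, the reward is within $O(1/T)$ of the integral of a \emph{bounded} function of the opponents' actions. Over $H+1$ rounds the play therefore nearly solves an analytic recursion with a small step size, and the solution of that recursion is nearly a polynomial in time.

\section{Putting it all together: proof of Theorem~\ref{thm:upper}}\label{sec:together}
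\begin{theorem}\label{thm:main}
Suppose that all classes $\MF_i$ are online learnable, and that all players run \TreeLearn with feedback of precision $T^{-2}$. A player whose depth satisfies $d_K\le T$ has regret
\begin{equation}\label{eq:main}
O\Big(2^{-K}T+m\log^4(mT)\Big(1+\sum_{j=1}^K2^{-j}d_j\Big)\Big).
\end{equation}
Suppose a player takes $K$ to be the largest integer $1\le j\le\log_2T$ with $d_j\le T$, or $K=1$ if there is none. Then its regret is $O(m\log^5(mT)(1+\Gamma_T(\MF)))$.
\end{theorem}
\begin{proof}
Let $\delta_t:=\sup_{h\in\MF}|h(\mu^t)-h(q^t)|\le3$. The payoff vectors of $\bar q^s$ and $q^s$ differ by at most $2\xi$, so $\delta_t\le\ep_t+4\xi$ for $t>H$. By Lemma~\ref{lem:stable}, $\sum_t\delta_t=O(H)$. The regret exceeds the bound of Lemma~\ref{lem:regret} by at most $2\sum_t\delta_t$. We have $1/c=O(m\log^3T)$, and $\Lambda=O(\log(mT))$ when $d_K\le T$. This gives \eqref{eq:main}.

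For the last claim, write $\Gamma:=\Gamma_T(\MF)$. If $d_1>T$, then the regret is at most $T\le2\Gamma$. Otherwise $2^{-j}d_j\le\Gamma$ for all $j\le K$. Moreover, either $K=\lfloor\log_2T\rfloor$ and $2^{-K}T<2$, or $d_{K+1}>T$ and $2^{-K}T\le2\Gamma$. Substitute these bounds into \eqref{eq:main}.
\end{proof}

The algorithm can be protected against adversaries in the usual way. A player can compute each $\delta_t$ to within $2\xi$. It switches to a worst-case learner if their sum ever exceeds the $O(H)$ bound above, which does not happen in self-play. Lemma~\ref{lem:regret} holds on every prefix of the rounds and for any opponents, so the regret before the switch is still bounded by \eqref{eq:main}.

\section{The lower bound}\label{sec:lower}
With exact real feedback, the players of a finite game may be able to exchange their payoff tables through the low-order digits of their strategies, a point discussed in \cite{DDK11}. We therefore assume a positive precision, which can be arbitrarily small.

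\begin{theorem}\label{thm:lower}
Let $D:(0,1]\to\mathbb Z_{\ge0}$ be non-increasing, let $T\ge2$, and let $\xi>0$. For any uncoupled dynamics there are a finite two-player game with $\sfat_\eta(\MF_i)\le D(\eta)$ for all $i,\eta$, and a feedback rule of precision $\xi$, such that
\[
\max_i\mathbb E[\Reg_i]\ge\Gamma_T(D)/50-1.
\]
\end{theorem}

In the hard game, the players alternately own the steps of a long chain of pointers. They have low regret only once they play the whole chain, and finding it takes a number of rounds proportional to its length. The length is also, up to an additive constant, an upper bound on the dimension. The proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Scales $\eta\le1/T$ contribute at most $1$ to $\Gamma_T(D)$. So the growth condition gives $\Gamma_T(D)\le\log^{O(1)}T$, and Theorem~\ref{thm:main} applies. Conversely, suppose that polylogarithmic regret is attainable. Theorem~\ref{thm:lower}, with $m-2$ dummy players added, gives $\Gamma_T(D)=O(\log^kT)$ for some $k$. Take $T=\lceil\eta^{-2}\rceil$. For small $\eta$ we have $\eta T>\Gamma_T(D)$, and hence $\eta D(\eta)\le\Gamma_T(D)=O(\log^k(1/\eta))$.
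\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We have determined the minimax regret of self-play in general-sum games in terms of the sequential fat-shattering dimension, up to logarithmic factors and the dependence on the number of players. We have not optimized either of these. It is natural to ask whether regret can be made independent of $T$ when $\int_0^1\sfat_\eta\,d\eta<\infty$, as it can in finite games.

Our lower bound is a worst case over games of given dimensions, and it assumes finite precision. A characterization of the rate for each individual class remains open. Finally, \TreeLearn is not computationally efficient, and it would be useful to identify classes for which its reducing trees can be represented implicitly.

\appendix

\section{Proofs for Section~\ref{sec:irred}: irreducibility}
Write $f:=\SOA_V$ and $d:=\sfat_\eta(V)$.

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
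By the definition of $f(x)$, the class $\{h\in V:h(x)\ge f(x)+\eta\}$ has dimension less than $d$. It contains $V^{x,+}$. By the same definition, $\{h\in V:h(x)\ge f(x)-\eta\}$ has dimension $d$. At $x$ it lies at least $\eta$ above $V^{x,-}$. If $V^{x,-}$ also had dimension $d$, then joining the two shattered trees under a root labeled $(x,f(x)-3\eta/2)$ would give $\sfat_\eta(V)\ge d+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $a:=(d+1)/\eta\ge1$ and $n:=\lceil100a^2\rceil\le\ell$.

We first construct a cover on any $2n$ points $x_1,\dots,x_{2n}$. Given $h\in V$, start with $U=V$ and process the points in order. While $h$ deviates from $U$ at $x_k$, replace $U$ by the class $U^{x_k,\pm}$ containing $h$. Then record $\SOA_U(x_k)$. The recorded vector is within $2\eta$ of $h$ at every point. It is determined by the indices and signs of the replacements, of which there are at most $d$ by Lemma~\ref{lem:drop}. So at most $(4n+1)^d$ vectors arise.

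Call $h$ \emph{far} if $\nu\{|h-f|>6\eta\}>\eta$. If $h$ is not far, then $\mathbb E_\nu|h-f|\le7\eta$. Draw independent samples $S,S'\sim\nu^n$, and let $E$ be the event that some far $h\in V$ deviates at no point of $S$. It suffices to show that $\Pr[E]<1$.

Given $E$ and such an $h$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\eta n/2$ entries of $S'$ have $|h-f|>6\eta$. The vector covering $h$ is then within $4\eta$ of $f$ on all of $S$, and more than $4\eta$ from $f$ on at least $\eta n/2$ entries of $S'$. Fix the $n$ pairs of sample points and a cover on them, and swap each pair between $S$ and $S'$ independently with probability $1/2$. A fixed vector has the stated property with probability at most $2^{-\eta n/2}$. Hence
\[
\Pr[E]\le2(4n+1)^d\,2^{-\eta n/2}<1,
\]
because $\log_2(4n+1)\le11a$ and $\eta n/2\ge50(d+1)a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:play}]
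Let $C$ be the closed convex hull of $V$ in $\ell_\infty(\MX)$. We claim that $C$ is weakly compact. Grothendieck's criterion \cite{Gro52} states that a bounded set $V\subset\ell_\infty(\MX)$ is relatively weakly compact if
\[
\lim_k\lim_lh_k(x_l)=\lim_l\lim_kh_k(x_l)
\]
for all sequences $h_k\in V$ and $x_l\in\MX$ for which both sides exist. Suppose the two sides differed by $\delta>0$. After passing to subsequences, $h_k(x_l)$ would be within $\delta/4$ of one side for $k<l$, and within $\delta/4$ of the other for $k>l$. Binary search on the indices would then give $\delta/2$-shattered trees of every depth, contradicting online learnability. So $V$ is relatively weakly compact, and $C$ is weakly compact by the Krein--\v Smulian theorem.

Let $\mu$ be a signed measure with $0<\|\mu\|_1\le1$. A test set for $(V,|\mu|/\|\mu\|_1)$ is not a reducing set, so some $h\in V$ deviates nowhere on it. This $h$ satisfies $(h-f)(\mu)\le7\eta$. The function $(g,\mu)\mapsto(g-f)(\mu)$ is affine in each argument and weakly continuous in $g$. The minimax theorem \cite{Fan53} gives
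\[
\min_{g\in C}\|g-f\|_\infty=\sup_{\|\mu\|_1\le1}\ \min_{g\in C}\,(g-f)(\mu)\le7\eta.
\]
Approximate the minimizer to within $\eta$ by a finite convex combination of elements of $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Start at the root. As long as $h$ deviates from the current node $U$ at a point of $S(U)$, move to the corresponding child containing $h$. Each move lowers the dimension, by Lemma~\ref{lem:drop}. At the final node $U$, the set $S(U)$ contains no reducing set, so $U$ is irreducible. It does contain a test set, so by Lemmas~\ref{lem:test} and~\ref{lem:play},
\[
|h(\mu)-g_U(\mu)|\le\|\mu\|_1(7\eta+8\eta)\le30\eta.
\]
If $h$ deviates from $V$ at a point of $S_0$, then at least one move is made.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}: the algorithm \TreeLearn}
\begin{proof}[Proof of Lemma~\ref{lem:conflict}]
The walk takes at most $L$ steps. So it suffices to show that, for each internal node $v$, the children of $v$ that conflict at $x$ have total transition probability at most $12/T^2$.

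A copy of a node has the same strategy as the original and exact copies of its children, so we let it inherit the history of the original. With this convention, $v$ either belongs to the initial tree or was created in step 3(a). Write $Z=Z(v)$. By \eqref{eq:small}, \Filter divides $Z$ by at most $1+\zeta$, and the other steps do not decrease it. Since $(1+\zeta)^T\le3$, the value of $Z$ never falls below a third of an earlier value.

Let $W$ be the total weight of the uncapped children of $v$ that conflict at $x$. We claim that $W\le3\theta Z$ initially and at the end of every round. When $v$ is created, $W\le\theta\le\theta Z$, because its anchor of weight $1$ does not conflict. In a later round, $W\le\theta Z_0$ after \Filter, and $W\le2\theta Z_0$ after \Split. An update multiplies $W$ by at most $e^{2c}$, and $Z\ge Z_0/(1+\zeta)$ at the end of the round. As $2e^{2c}(1+\zeta)\le3$, the claim follows.

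The children that conflict at $x$ and are capped in a given round therefore have caps summing to at most $3\theta Z_0/\zeta$. This is at most $9\theta Z/\zeta$ at all later times. An effective weight never exceeds its cap. Summing over at most $T$ rounds, the total transition probability is at most $3\theta+9T\theta/\zeta\le12/T^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
An \emph{$h$-path} is a path $v_0,\dots,v_K$ from the root such that $v_1,\dots,v_K$ are uncapped and have classes containing $h$. Its potential is
\[
\Psi:=\sum_{j=1}^K\eta_{j-1}\Big(\log\frac1{\pi(v_j)}+\Lambda\sfat_{\eta_j}(V_{v_j})\Big)\ge0.
\]
The initial tree has an $h$-path with $\Psi\le\Lambda\sum_j\eta_{j-1}(1+d_j)$. We carry an $h$-path through a round $t$, and write $\mu=\mu^t$, $r=r^t$ and $p=p^t$.

\smallskip\noindent\emph{Restructuring.} For $j\ge1$, let $U_j$ and $b_j$ be given by Lemma~\ref{lem:reduce} for $h$ and the reducing tree of $v_j$. Put $b_0:=0$. Let $v_j^\circ$ be $v_j$ if $b_j=0$, and otherwise the sibling of $v_j$ created for $U_j$.

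\Split works from the bottom up, so $v_j^\circ$ is a child of $v_{j-1}$ before any copying at level $j-1$ takes place. Hence the new tree has a path $v_0,v_1',\dots,v_K'$ in which $v_j'$ is $v_j^\circ$ or a copy of it. The class of $v_j'$ is $U_j$, and
\begin{equation}\label{eq:acc}
|h(\mu)-g_{v_j'}(\mu)|\le30\eta_j\qquad(1\le j\le K).
\end{equation}

We check that $v_j'$ is uncapped. If $b_j\ge1$ or $b_{j-1}\ge1$, this holds by step 3(a) or 3(b), respectively. Suppose that $b_j=b_{j-1}=0$, and that \Filter capped $v_j$ because of a conflict at $x$. Then $j\ge2$ and $x\in S_0(v_j)\cap S_0(v_{j-1})$. By Lemma~\ref{lem:reduce}, both classes are irreducible and $h$ deviates from neither at $x$. By Lemma~\ref{lem:play},
\[
|g_{v_j}(x)-g_{v_{j-1}}(x)|\le10\eta_j+10\eta_{j-1}=15\eta_{j-1},
\]
which contradicts the conflict. So the new path is an $h$-path.

By \eqref{eq:small} and step 3, the new transition probabilities satisfy
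\[
\log\frac1{\pi_{\rm new}(v_j')}\le\log\frac1{\pi_{\rm old}(v_j)}+2\zeta+b_j\log\frac1\kappa+\mathbf 1[b_{j-1}\ge1]\log\frac2\theta.
\]
Multiply by $\eta_{j-1}$ and sum over $j$. The terms involving $b_j$ total at most $\eta_{j-1}b_j\Lambda$, and the dimension at level $j$ drops by at least $b_j$. So $\Psi$ increases by at most $4\zeta$. We rename the new path $v_0,\dots,v_K$.

\smallskip\noindent\emph{The update on the path.} Since $v_j$ is uncapped, $\log(1/\pi(v_j))$ changes by $G(v_{j-1})-G(v_j)/2-cr(v_j)$. The weighted sum telescopes, so $\Psi$ changes by
\[
G(v_0)-c\sum_{j=1}^K\eta_{j-1}r(v_j).
\]
By \eqref{eq:acc}, $|g_{v_j}(\mu)-g_{v_{j-1}}(\mu)|\le45\eta_{j-1}$ for $j\ge2$. For $j=1$ the same bound follows from $\|\mu\|_1\le2$. So no reward on the path is truncated in step 4. With $B:=\sum_{j=1}^K\eta_{j-1}$, we get
\begin{equation}\label{eq:path}
\sum_{j=1}^K\eta_{j-1}r(v_j)\ge\frac B2+\frac{h(\mu)-30\eta_K-g_{v_0}(\mu)}{100}.
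\end{equation}

\smallskip\noindent\emph{The update at the root.} From now on, $\pi$ and $\vis$ refer to the updated tree, and $j(v)$ is the level of $v$. The update multiplies $\tw(v')$ by at most $e^{y(v')}$. So for an internal node $v$ we have $e^{-G(v)}\ge\sum_{v'}\pi(v')e^{-y(v')}$, where $v'$ ranges over its children. Jensen's inequality gives $G(v)\le\sum_{v'}\pi(v')y(v')$. Unrolling this recursion,
\[
G(v_0)\le c\sum_v\vis(v)\,\eta_{j(v)-1}\,r(v).
\]
For every non-root $v$ we have
\[
\eta_{j(v)-1}\,r(v)\le\frac{\eta_{j(v)-1}}2+\frac{g_v(\mu)-g_{\pa(v)}(\mu)+|\mu|(\conf(v))}{100}.
\]
This is immediate unless the reward was truncated up to $0$. In that case it holds because the numerator on the right is at least $-30\eta_{j(v)-1}$. The differences $g_v-g_{\pa(v)}$ telescope along the walk, and Lemma~\ref{lem:conflict} bounds the conflict terms. Therefore
\begin{equation}\label{eq:root}
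G(v_0)\le c\Big(\frac B2+\frac{p(\mu)-g_{v_0}(\mu)+24L/T^2}{100}\Big).
\end{equation}

By \eqref{eq:path} and \eqref{eq:root}, the whole round increases $\Psi$ by at most
\[
4\zeta+\frac c{100}\big(p(\mu)-h(\mu)+30\eta_K+24L/T^2\big).
\]
Sum over the rounds, and use $\Psi\ge0$ and $\zeta T\le1$.
\end{proof}

\section{Proofs for Section~\ref{sec:stable}: strong stability}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) We use the following estimate. If $|y_k|\le s\le0.08$ and $(\alpha_k)$ is a probability vector, then $|\sum_k\alpha_ke^{y_k}-1|\le e^s-1$, so the principal logarithm satisfies
\[
\Big|\log\sum_k\alpha_ke^{y_k}\Big|\le-\log(2-e^s)\le1.1s.
\]
The update multiplies $\tw(v)$ by $(\alpha e^{-y(v)}+1-\alpha)^{-1}$, where $\alpha=\tw(v)/w(v)\in(0,1]$.

Let $s=\|z\|_\infty<1/50$. We show by induction from the leaves that $y(v)$ is holomorphic and $|y(v)|\le3s$. Suppose this holds for the children of $v$. Then the logarithms of their effective weights change by at most $3.3s$ in modulus. Hence $|G(v)|\le3.63s$ and $|y(v)|\le s+1.82s\le3s$. It follows that each $\log\pi(v)$ changes by at most $7s$. The walk has at most $L$ steps, which gives the claim.

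(b) Differentiate along the segment from $z$ to $z'$, with $\vis$ and $\pi$ evaluated at the current point. We have $\frac{d}{d\tau}\log\tw(v)=\alpha_v\dot y(v)$ with $\alpha_v\in(0,1]$, where $\tau$ parametrizes the segment. So $|\dot G(v)|\le\sum_{v'}\pi(v')|\dot y(v')|$, summing over the children of $v$.

Let $Y_j$ be the sum of $\vis(v)|\dot y(v)|$ over level $j$, with $Y_{K+1}=0$. Then the sum of $\vis(v)|\dot G(v)|$ over level $j$ is at most $Y_{j+1}$. Since $\dot y=\dot z+\dot G/2$, we obtain $\sum_jY_j\le2\sum_v\vis(v)|\dot z(v)|$.

The logarithmic derivative of the probability of a leaf is the sum of $\alpha_v\dot y(v)-\dot G(\pa(v))$ along its path. Hence
\[
\|\dot P\|_1\le2\sum_jY_j\le4\sum_v\vis(v)|\dot z(v)|.
\]
By (a), $\vis(v)$ is at most $e^{7L\rho}\le5/4$ times its value in $\MT$. Integrate over the segment.

(c) Call the nodes of $\MT$ \emph{old}. Let $y,G$ refer to the update of $\MT$, and $y',G'$ to that of $\MT'$. All the exponents $y,y'$ lie in $[0,2\rho]$, and $e^{2\rho}\le2$. Let $\delta_j$ be the maximum of $|y-y'|$ over old nodes at level $j$, so that $\delta_K=0$.

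Consider an old internal node $v$ at level $j$, and use \eqref{eq:small}. For each old child of $v$, the values of $\log\tw$ in the two trees differ by at most $\zeta$ before the update, and by at most $\delta_{j+1}+2\zeta$ after it. The new children weigh at most $\theta$ times as much as the old ones before the update, and at most $2\theta$ times as much after it. Since $\theta\le\zeta$, we get $|G(v)-G'(v)|\le\delta_{j+1}+6\zeta$. So $\delta_j\le\delta_{j+1}/2+3\zeta$, and all $\delta_j$ are at most $6\zeta$.

Thus at each old internal node, the two updated transition laws differ by $O(\zeta)$ in $\ell_1$. Coupling the two walks for at most $L$ steps proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $t>2H$. Let $I:=\{t-H,\dots,t\}$ and $E:=\max_{s\in I}\ep_s$. Below, $\sum_{s'\le s}$ ranges over $s'\in I$. Let $\MT_i$ be the tree of player $i$ at the end of round $t-H-1$, and define
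\[
\Phi(z):=\bigotimes_{i=1}^mP(\MT_i\oplus z_i),\qquad z=(z_1,\dots,z_m).
\]
This map takes values in a finite-dimensional space of measures. By Lemma~\ref{lem:smooth}(a), it is holomorphic for $\|z\|_\infty<\rho$, where $\|\Phi(z)\|_1\le e^{7mL\rho}\le2$. By Cauchy's estimate, it is $(4/\rho)$-Lipschitz from $\ell_\infty$ to $\ell_1$ on $\|z\|_\infty\le\rho/2$.

For a node $v$ of $\MT_i$ at level $j\ge1$, define a function $R_v:\MX_i\to[0,1]$ by
\[
R_v(x):=\frac12+\frac{g_v(x)-g_{\pa(v)}(x)}{100\eta_{j-1}}\cdot\mathbf 1[x\notin\conf(v)].
\]
We regard it as a function of the full action profile. For a measure $\sigma$ on profiles, let $R\sigma$ be the vector of all the values $R_v(\sigma)$, over all players. Then $R$ is linear and $\|R\sigma\|_\infty\le\|\sigma\|_1$.

\smallskip\noindent\emph{Step 1: the play nearly solves a recursion.} Let $s\in I$, and note that $c(H+1)=\rho/100$. Working backward from round $s$, we merge consecutive updates and remove the restructuring steps one at a time by Lemma~\ref{lem:smooth}(c). This gives
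\begin{equation}\label{eq:frozen}
\Big\|p_i^s-P\Big(\MT_i\oplus c\sum_{s'\le s}r_i^{s'}\Big)\Big\|_1=O(HL\zeta)=O\Big(\frac1{mT}\Big).
\end{equation}

Let $\hat q_i^s$ be the marginal of $\hat\sigma^s$ on $\MX_i$. It has total mass $1$ and norm at most $2$. For a node $v$ of $\MT_i$, we claim that
\[
|r_i^s(v)-R_v(\sigma^s)|\le\ep_s+\frac T{100}\big(8\xi+|\hat q_i^s|(\conf(v))\big).
\]
The truncation in step 4 can only reduce the left side, since $R_v(\sigma^s)\in[0,1]$. Replacing $\mu_i^s$ by $\hat q_i^s$ changes the numerator of the reward by at most $8\xi$. Discarding $\conf(v)$ changes it by at most $|\hat q_i^s|(\conf(v))$, and leaves the reward equal to $R_v(\hat\sigma^s)$. Finally, $|R_v(\hat\sigma^s)-R_v(\sigma^s)|\le\ep_s$ and $1/\eta_{j-1}\le T$. This proves the claim.

In $\MT_i$ we have $\sum_v\vis(v)\le L$. Together with Lemma~\ref{lem:conflict} and $\xi=T^{-2}$, this gives
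\[
\sum_v\vis(v)\,|r_i^s(v)-R_v(\sigma^s)|\le L(E+1/T).
\]
Apply Lemma~\ref{lem:smooth}(b) and \eqref{eq:frozen}, and sum over the players. Since $5mLc(H+1)=1/1000$, we obtain
\begin{equation}\label{eq:rec}
\Big\|\sigma^s-\Phi\Big(cR\sum_{s'\le s}\sigma^{s'}\Big)\Big\|_1\le\frac E{1000}+O\Big(\frac1T\Big)=:\Delta\qquad(s\in I).
\end{equation}

\smallskip\noindent\emph{Step 2: the exact solution is nearly a polynomial.} For complex $\lambda$ with $|\lambda|<2$, consider the system
\[
\chi_s=\Phi\Big(\lambda cR\sum_{s'\le s}\chi_{s'}\Big)\qquad(s\in I).
\]
We work with complex measures on a finite set that supports all values of $\Phi$ and all $\sigma^s$ with $s\in I$. On sequences with $\max_s\|\chi_s\|_1\le2$, the argument of $\Phi$ has norm at most $\rho/25$. The right side maps these sequences into themselves, and is a contraction with constant at most $(4/\rho)\cdot2c(H+1)=0.08$. So there is a unique solution $\chi_s(\lambda)$. It is holomorphic in $\lambda$, being a uniform limit of holomorphic iterates. By \eqref{eq:rec} and the contraction property,
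\begin{equation}\label{eq:shadow}
\max_{s\in I}\|\sigma^s-\chi_s(1)\|_1\le2\Delta.
\end{equation}

Write $\chi_s(\lambda)=\sum_{n\ge0}\chi_{s,n}\lambda^n$. Cauchy's estimate gives $\|\chi_{s,n}\|_1\le2\cdot2^{-n}$. We show by induction that $\chi_{s,n}$ is a polynomial in $s\in I$ of degree at most $n$. First, $\chi_{s,0}=\Phi(0)$. Now let $n\ge1$. The argument of $\Phi$ has no constant term in $\lambda$. For $1\le k\le n$, its coefficient of $\lambda^k$ is $cR\sum_{s'\le s}\chi_{s',k-1}$, which by induction is a polynomial in $s$ of degree at most $k$. By the Taylor expansion of $\Phi$ at $0$, the coefficient $\chi_{s,n}$ is a sum of fixed multilinear maps applied to such coefficients, with orders adding up to $n$. So it has degree at most $n$.

Truncating the series after $n=L$, we see that $\chi_s(1)$ is within $2\cdot2^{-L}\le2/T$ of a polynomial of degree at most $L$, uniformly over $s\in I$.

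\smallskip\noindent\emph{Step 3: the errors contract.} Lemma~\ref{lem:extrap} extrapolates this polynomial exactly. With \eqref{eq:shadow}, this gives
\[
\ep_t\le3(2\Delta+2/T)\le0.006E+O(1/T).
\]
The maximum defining $E$ includes $\ep_t$ itself. Whether or not it is attained there, we get
\[
\ep_t\le\frac12\max_{t-H\le s<t}\ep_s+\frac CT\qquad(t>2H)
\]
for an absolute constant $C$. Since $\ep_s\le3$ for $H<s\le2H$, induction gives $\ep_t\le3\cdot2^{-\lfloor(t-H-1)/H\rfloor}+2C/T$ for all $t>H$. Summing over $t$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $\phi,\psi:[N]\to[N]$, define $z_0:=1$, and let $z_k:=\phi(z_{k-1})$ for odd $k$ and $z_k:=\psi(z_{k-1})$ for even $k$. We use the following result.

\begin{theorem}[{\cite[Theorem 1.2]{MYZ24}}]\label{thm:pc}
Suppose Alice holds $\phi$ and Bob holds $\psi$, chosen independently and uniformly. Any deterministic protocol with $n-1$ rounds, in which Alice speaks first, that computes $z_n\bmod2$ with probability at least $2/3$ communicates $\Omega(N/n)$ bits.
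\end{theorem}

Choose $\eta$ with $\eta\min\{D(\eta),T\}\ge\frac{48}{50}\Gamma_T(D)$. If $D(\eta)\le5$, then the claimed bound is negative and the game with zero payoffs suffices. Otherwise, set
\[
T_0:=\min\{T,\lfloor(D(\eta)-4)/2\rfloor\}\ge1,\qquad n:=2T_0+3,
\]
and let $N$ be large.

\paragraph{The game.} Both action sets are $[N]^n$, with the convention $a_0=1$. A sequence $a$ is \emph{valid} for player 1 if $a_k=\phi(a_{k-1})$ for all odd $k\le n$. It is valid for player 2 if $a_k=\psi(a_{k-1})$ for all even $2\le k\le n$. The only sequence valid for both is $z=(z_1,\dots,z_n)$.

In a profile $(a,b)$, player 1 \emph{leads} if $a=b$ or the first index at which they differ is odd. Player 2 leads if $a=b$ or that index is even. The payoffs are
\[
u_i:=\frac\eta2\cdot\mathbf 1[\text{the action of $i$ is valid for $i$}]\cdot\big(1+\mathbf 1[i\text{ leads}]\big).
\]
So $u_1$ is determined by $\phi$, and $u_2$ by $\psi$.

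\paragraph{Its dimension.} For an unknown action $a$, the bit $\mathbf 1[i\text{ leads}]$ can be predicted online with at most $n$ mistakes. The learner stores a known prefix of $a$, of length $k$, starting with $k=0$. If the query departs from this prefix, or $k=n$, the bit is known. Otherwise, the learner predicts as if the first difference were at index $k+1$. A mistake shows that $a$ agrees with the query there, and the prefix grows.

The valid actions thus form a two-valued class of Littlestone dimension at most $n$. The invalid actions add only the zero function. This raises the dimension by at most one, since a single function can serve only one side of the root of a shattered tree. Hence $\sfat_{\eta'}(\MF_i)\le n+1\le D(\eta)\le D(\eta')$ for $\eta'\le\eta$. For $\eta'>\eta$ the dimension is $0$.

\paragraph{Low regret reveals the chain.} If $b\ne z$ is valid for player 2, then $b$ first differs from $z$ at an odd index. So $u_1(z,b)\ge\frac\eta2(1+\mathbf 1[b\text{ valid for }2])$. Likewise, $u_2(a,z)\ge\frac\eta2(1+\mathbf 1[a\text{ valid for }1])$. Both players are valid and lead only when $a=b=z$. Therefore
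\[
u_1(z,b)+u_2(a,z)-u_1(a,b)-u_2(a,b)\ge\frac\eta2\big(1-\mathbf 1[a=b=z]\big).
\]
Taking expectations and summing over the rounds gives $\Reg_1+\Reg_2\ge\frac\eta2\sum_{t=1}^T(1-p_1^t(z))$. Let $\mathcal E$ be the event that $p_1^t(z)>1/2$ for some $t\le T_0$. Then $\Reg_1+\Reg_2\ge0$ always, and $\Reg_1+\Reg_2\ge\eta T_0/4$ outside $\mathcal E$.

\paragraph{The feedback rule.} Consider any mixed strategy of one player. By Hoeffding's inequality and a union bound, there is a list of $O(1+\xi^{-2}n\log N)$ actions whose uniform distribution preserves, to within $\xi$, the probability that each action of the other player leads. Fix such a list for every mixed strategy; the choice does not involve $\phi$ or $\psi$. The feedback is the payoff vector against this uniform distribution. It has precision $\xi$.

\paragraph{The protocol.} Fix the coins of the dynamics. Alice and Bob simulate the first $T_0$ rounds by exchanging these lists, which takes $2T_0$ messages. Alice then sends every action that is valid for her and had probability above $1/2$ in one of these rounds. If one of them is valid for Bob, it is $z$, and he announces $z_n\bmod2$. Otherwise he announces $0$.

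This protocol has $2T_0+2=n-1$ rounds, is correct on $\mathcal E$, and uses $O_{n,\xi}(\log^2N)$ bits. For large $N$, Theorem~\ref{thm:pc} gives $\Pr_{\phi,\psi}[\mathcal E]<2/3$ for every setting of the coins. So for some $\phi,\psi$ we have $\mathbb E[\Reg_1+\Reg_2]\ge\eta T_0/12$. For this game,
\[
\max_i\mathbb E[\Reg_i]\ge\frac{\eta T_0}{24}\ge\frac{\eta\,(\min\{D(\eta),T\}-5)}{48}\ge\frac{\Gamma_T(D)}{50}-1.
\]
This completes the proof. \qed

\end{document}
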